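# An Exact Criterion for Consistency of Bayesian Spanning Forest Clustering, with Sharp Gaussian Thresholds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest model clusters data by integrating a forest likelihood over its edges and roots. Zheng, Duan and Roy proved that its posterior concentrates on the true partition, even under misspecification, if there are $o(\sqrt n)$ clusters and every within-cluster kernel value exceeds every between-cluster value by a factor exponential in $n$. This article replaces that sufficient condition by a necessary and sufficient one. For every data set, the posterior probability of a wrong partition lies between $\Xi/(1+\Xi)$ and $\Xi$, where $\Xi$ is an explicit function of cut weights and within-cluster effective resistances. The number and sizes of the clusters are unrestricted. For spherical Gaussian clusters in $\mathbb R^p$, we then determine the sharp separation threshold for every growth rate of $p$ and every bandwidth scale. If $p\le 2\log n$, the posterior attains the information-theoretic squared separation $8\log n$ without knowing the number of clusters. If $p/\log n\to\infty$, the threshold under optimal tuning is $2(\sqrt{10}-\sqrt3)\sqrt{p\log n}$.

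**Keywords:** Effective resistance; Exact recovery; Gaussian oracle; Matrix-forest theorem; Misspecified model; Sharp threshold.

## 1. Introduction

Recovering a partition is a demanding task for a Bayesian mixture model. Dirichlet process mixtures with fixed hyperparameters can miscount the clusters (Miller and Harrison, 2014). Finite mixtures do so when the component family is misspecified (Cai, Campbell and Broderick, 2021). The Bayesian spanning forest (BSF) model of Duan and Roy (2024) avoids choosing a component family. It generates each cluster along a latent tree and sums over the trees.

The closest work to ours is that of Zheng, Duan and Roy (2024), hereafter ZDR. Their Theorem 3.4 is, to our knowledge, the strongest consistency theorem for this model. Let $f_{\rm out}$ be the largest kernel value between true clusters and $f_{\rm in}$ the smallest within them. Let $\delta\lambda$ be the weight given to a new tree. The theorem requires $K_0=o(\sqrt n)$ true clusters and, with probability tending to one,

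$$
\frac{f_{\rm out}}{\delta\lambda}\le c_1(K_0-1+\iota_1)^{-n},\qquad
\frac{\delta\lambda}{f_{\rm in}}\le c_2(K_0+1+\iota_2)^{-n},\tag{1}
$$

for positive constants $c_1,c_2,\iota_1,\iota_2$. For Gaussian clusters with identity covariance and minimum mean separation $\Delta$, their Corollary 4.3 requires $\Delta^2/(p\vee\log n)\to\infty$. More recent theory for spanning-tree priors on contiguous partitions (Huang, Peng and Sang, 2026) concerns a different likelihood.

Two other lines of work are relevant. First, with a flat root kernel and geometric prior weights, the BSF posterior is the partition induced by the random rooted forest studied by Avena and Gaudillière (2013). Avena et al. (2019) found phase transitions for its pairwise co-clustering probabilities on a two-community graph with two edge weights. Second, the information-theoretic threshold for exact recovery of Gaussian mixtures is known (Ndaoud, 2022; Chen and Yang, 2021). For a fixed number of equally sized clusters and $p=o(n\log n)$, it is $\Delta^2=8\log n$.

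This leaves two questions: when exactly is the BSF posterior consistent, and how close does it come to the information-theoretic limit? We make four contributions.

1. We give a necessary and sufficient condition for consistency. It comes from finite-sample upper and lower bounds whose ratio tends to one whenever the posterior is consistent (Theorem 3.2).
2. As a special case, (1) relaxes to $nf_{\rm out}/(\delta\lambda)\to0$ and $K_0^2\delta\lambda/f_{\rm in}\to0$, with no restriction on $K_0$. Both rates are optimal (Corollary 3.3).
3. We obtain consistency for fixed clusters of arbitrary connected shape, where (1) can fail for every tuning (Theorem 4.1).
4. We determine the sharp threshold, and the admissible range of $\delta\lambda$, for spherical Gaussian clusters in every dimension regime (Theorem 4.2 and Corollary 4.3).

## 2. Graphical model-based clustering

### 2.1. Notation

The data are $y^{(n)}=(y_1,\dots,y_n)$. Write $f_{ij}=f_{ji}>0$ for the leaf kernel at $(y_i,y_j)$ and $r_i>0$ for the root kernel at $y_i$. For $V\subset[n]$, let $r(V)=\sum_{i\in V}r_i$, and let $L_V$ be the Laplacian on $V$:

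$$x^\top L_Vx=\sum_{\{i,j\}\subset V}f_{ij}(x_i-x_j)^2 .$$

The determinant of $L_V$ with its first row and column removed is $|L_V[1]|$. It equals one for a singleton. All quantities may depend on $n$. We abbreviate "with probability tending to one" to w.h.p.

### 2.2. Integrated posterior under the Bayesian spanning forest model

The likelihood of a rooted spanning forest is the product of $r_i$ over its roots and $f_{ij}$ over its edges. Give each forest with $K$ trees the prior weight $w_K\ge0$, and put $w_K=0$ for $K\notin[n]$. By Kirchhoff's theorem, an unlabeled partition $\mathcal V=\{V_1,\dots,V_K\}$ has posterior probability

$$
\Pi(\mathcal V\mid y^{(n)})\propto w_KW(\mathcal V),\qquad W(\mathcal V)=\prod_{k=1}^K r(V_k)\,|L_{V_k}[1]|.\tag{2}
$$

ZDR give weight $\lambda^K$ to each labeling of the clusters, which corresponds to $w_K=K!\lambda^K$. Counting each partition once gives $w_K=\lambda^K$. We call these two choices the *standard priors*.

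## 3. Problem setup and main results

### 3.1. Label oracle

For each $n$, fix an oracle partition $\mathcal V^0=\{V_1^0,\dots,V^0_{K_0}\}$ with cluster sizes $n_k$. Write $i\sim j$ if $i$ and $j$ lie in the same oracle cluster. The joint law of the data is arbitrary. The posterior is *consistent* if

$$Z_n:=1-\Pi(\mathcal V^0\mid y^{(n)})\to0$$

in probability, or equivalently if $\mathbb EZ_n\to0$.

For $i\in V=V_k^0$, define

$$
d_i^{\rm in}=\sum_{j\sim i,\ j\ne i}f_{ij},\qquad d_i^{\rm out}=\sum_{j\not\sim i}f_{ij},\qquad
g_i=\max_{x}\frac{(x_i-\bar x)^2}{x^\top L_Vx}.
$$

The maximum is over nonconstant $x\in\mathbb R^V$, and $\bar x=\sum_{j\in V}r_jx_j/r(V)$. Set $g_i=0$ if $V=\{i\}$. Thus $g_i$ is the effective resistance between $i$ and the root distribution of its own cluster. Put

$$
S=\sum_i r_ig_i,\qquad M=\sum_{k}\frac{\sum_{i\in V_k^0}d_i^{\rm out}}{r(V_k^0)},\qquad T=\sum_i d_i^{\rm out}g_i .
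$$

Informally, these measure the tendency to *split* a cluster, to *merge* two clusters, and to *transfer* points between clusters. For $r\equiv1$, $M$ is the ratio cut used in spectral partitioning (Hagen and Kahng, 1992).

### 3.2. Main results

Suppose $w_{K_0}>0$, let $\pi_j=w_{K_0+j}/w_{K_0}$, and define

$$
\Xi_n=\pi_1S+\pi_{-1}M+SM+T .
$$

The following lemma is proved in Section 5.1.

**Lemma 3.1.** *For every data set and every prior with $w_{K_0}>0$,*

$$
1+\Xi_n\ \le\ \frac1{\Pi(\mathcal V^0\mid y^{(n)})}\ \le\ e^T\sum_{a,b\ge0}\pi_{a-b}\frac{S^aM^b}{a!\,b!}.
$$

To sum the series we use a regularity condition on the prior.

**Assumption 1.** $w_{K_0}>0$, and for all $j\ge1$, $\pi_j\le j!\,\pi_1^j$ and $\pi_{-j}\le j!\,\pi_{-1}^j$.

**Remark 1.** The assumption clearly holds for $w_K=\lambda^K$ and for the point mass at $K_0$. It also holds for $w_K=\Gamma(K+a)\lambda^K$ with $a>0$. Indeed, $K_0+a+i-1\le i(K_0+a)$ for $i\ge1$, and $i(K_0+a-i)\ge K_0+a-1$ for $1\le i<K_0$. This family contains the prior of ZDR, as well as the weights obtained by integrating $\lambda^K$ against a gamma density.

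**Theorem 3.2 (Characterization of clustering consistency under BSF).** *Under Assumption 1, for every data set,*

$$
\frac{\Xi_n}{1+\Xi_n}\ \le\ Z_n\ \le\ \Xi_n .\tag{3}
$$

*Consequently, the posterior is consistent if and only if $\Xi_n\to0$ in probability.*

*Proof.* The lower bound is the first inequality of Lemma 3.1. For the upper bound we may assume $\Xi_n<1$.

By Assumption 1, the $(a,b)$ term of the series in Lemma 3.1 is at most $(\pi_1S)^{a-b}(SM)^b$ if $a\ge b$. It is at most $(\pi_{-1}M)^{b-a}(SM)^a$ if $a<b$. These are distinct terms in a product of three geometric series. Since $e^{-T}\ge1-T$,

$$
\Pi(\mathcal V^0\mid y^{(n)})\ge(1-T)(1-\pi_1S)(1-\pi_{-1}M)(1-SM)\ge1-\Xi_n .
$$

This proves (3), and the characterization follows. ∎

Let $R_{ij}=\max_x(x_i-x_j)^2/x^\top L_Vx$ be the effective resistance within an oracle cluster $V$ with at least two points. Taking $x$ to be the indicator of $i$ in the definition of $g_i$ gives the first inequality below, and Jensen's inequality gives the second:

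$$
\frac{\{1-r_i/r(V)\}^2}{d_i^{\rm in}}\le g_i\le\sum_{j\in V}\frac{r_j}{r(V)}R_{ij}.\tag{4}
$$

Even a crude use of (4) strengthens the theorem of ZDR.

**Corollary 3.3.** *Let $w_K=K!\lambda^K$, and suppose $C_1\delta\le r_i\le C_2\delta$ for fixed positive constants. For arbitrary $K_0\le n$, the posterior is consistent if, in probability,*

$$
\frac{nf_{\rm out}}{\delta\lambda}\to0\qquad\text{and}\qquad\frac{K_0^2\,\delta\lambda}{f_{\rm in}}\to0.\tag{5}
$$

*Here an empty maximum is $0$ and an empty minimum is $\infty$. Condition (5) is also necessary when $K_0\ge2$, all $n_k\ge2$, $r\equiv\delta$, and the kernel equals $f_{\rm in}$ within clusters and $f_{\rm out}$ between them.*

*Proof.* Comparison with the complete graph of constant weight $f_{\rm in}$ gives $R_{ij}\le2/(n_kf_{\rm in})$. By (4),

$$
S\le\frac{2C_2K_0\delta}{f_{\rm in}},\qquad M\le\frac{nK_0f_{\rm out}}{C_1\delta},\qquad T\le\frac{2nK_0f_{\rm out}}{f_{\rm in}}.\tag{6}
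$$

Since $\pi_1\le2K_0\lambda$ and $\pi_{-1}\le1/(K_0\lambda)$, condition (5) gives $\Xi_n\to0$.

In the two-valued case, $S=\delta\sum_k(1-1/n_k)/f_{\rm in}$ and $M=n(K_0-1)f_{\rm out}/\delta$. Also $\pi_1=(K_0+1)\lambda$ and $\pi_{-1}=1/(K_0\lambda)$. Hence $\Xi_n$ is at least half the sum of the two ratios in (5). ∎

Condition (1) implies (5), so Corollary 3.3 contains Theorem 3.4 of ZDR.

### 3.3. Known $K_0$

When the prior is the point mass at $K_0$, we have $\Xi_n=SM+T$. Conditioning on $K=K_0$ can only increase the probability of $\mathcal V^0$. Therefore

$$
\sup_w\Pi(\mathcal V^0\mid y^{(n)})=\Pi(\mathcal V^0\mid y^{(n)},K=K_0)\le\frac1{1+SM+T}.\tag{7}
$$

Thus $SM+T\to0$ is necessary even if the prior weights are chosen from the data.

**Remark 2.** With known $K_0$ and the root condition of Corollary 3.3, (3) and (6) bound the posterior expected number of misclassified points by $O(n^2K_0^2f_{\rm out}/f_{\rm in})$. Lemma 3.6 of ZDR has $(K_0+1)^n$ in place of $n^2K_0^2$.

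## 4. Concrete examples

Throughout this section $r\equiv\delta$, and the leaf kernel is $f_{ij}=\zeta\exp\{-d(y_i,y_j)^2/(2\sigma^2)\}$ with a deterministic bandwidth $\sigma=\sigma_n$. The proofs are in Section S1.

### 4.1. Fixed oracle distributions of arbitrary shape

**Theorem 4.1.** *Let $K_0$ be fixed and $\min_kn_k\to\infty$. Suppose cluster $k$ is an i.i.d. sample from a fixed distribution carried by a compact connected support in a metric space. Suppose the supports are at mutual distance at least $d_0>0$. Then either standard prior is consistent if $\sigma^2\log n\to0$ and $\delta\lambda=\zeta e^{-t^2/(2\sigma^2)}$ for a fixed $t\in(0,d_0)$.*

Condition (1) forces $f_{\rm out}<f_{\rm in}$. It therefore fails whenever the diameter of a support exceeds the distance between two supports, as it does for concentric circles.

### 4.2. Sharp thresholds for Gaussian oracle distributions

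**Assumption 2.** The $y_i$ are independent, with $y_i\sim\mathrm N(\mu_k,I_p)$ for $i\in V_k^0$. Moreover, $K_0\ge2$, $\min_kn_k=n^{1-o(1)}$, $\Delta:=\min_{k\ne l}\|\mu_k-\mu_l\|>0$, and $p/\log n\to\alpha\in[0,\infty]$. The distance is Euclidean and $\zeta=(2\pi\sigma^2)^{-p/2}$.

This allows $K_0=n^{o(1)}$ to grow. The threshold is expressed through the following scales and functions. The rate functions $I$ and $A$ equal $+\infty$ outside the stated domains.

| | $\alpha=0$ | $0<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|
| $h$ | $\log n$ | $\log n$ | $\sqrt{p\log n}$ |
| $\omega$ | $1$ | $1$ | $0$ |
| $\mathsf r(u)$ | $\sqrt{u_+}$ | $\sqrt{(\alpha+u)_+}$ | $1$ |
| $I(u)$ | $u/2$ for $u\ge0$ | $\frac u2-\frac\alpha2\log(1+\frac u\alpha)$ for $u>-\alpha$ | $u^2/4$ |
| $A(\gamma)$ | $0$ for $\gamma^2\le1$ | $-\frac\alpha2\log(1-\gamma^2)$ for $\gamma^2<1$ | $\gamma^2/2$ |

Let $\beta=h/\sigma^2$, and suppose that

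$$\sigma^2\log n/h\to\tau\in[0,\infty].$$

The limits $\alpha$ and $\tau$ always exist along subsequences. For $\tau<\infty$, define the continuous functions

$$
\begin{aligned}
\rho(u,u',\gamma)&=u+u'-2\gamma\,\mathsf r(u)\mathsf r(u'),\\
\varphi(u)&=\max_{I(u')+A(\gamma)\le1}\Big[\tau\{1-I(u')-A(\gamma)\}-\tfrac12\rho(u,u',\gamma)\Big].
\end{aligned}
$$

Here $\rho$ is a rescaled squared distance. The function $\varphi$ describes the within-cluster degree of a point whose rescaled squared distance from its mean is $u$.

For $z=(x,v,x',v',\gamma)$, put

$$
H_1=\tfrac12x^2+I(v),\qquad H_2=\tfrac12x'^2+I(v'),\qquad H=H_1+H_2+A(\gamma),
$$

$$
D_c(z)=\{\sqrt c-\omega(x+x')\}^2+\rho(v,v',\gamma),\qquad \mathcal A=\{H_1\le1,\ H_2\le1,\ H\le2\}.
$$

The set $\mathcal A$ is compact. The exponents associated with splitting, merging and transfer are

$$
\begin{aligned}
\mathsf s&=\max_{I(u)\le1}\big[\tau\{1-I(u)\}-\varphi(u)\big],\\
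\mathsf m(c)&=\max_{\mathcal A}\big[\tau(1-H)-\tfrac12D_c\big],\\
\mathsf t(c)&=\max_{\mathcal A}\big[\tau(2-H)-\tfrac12D_c-\varphi(\omega x^2+v)\big].
\end{aligned}
$$

Finally, let $E(c)=\max\{\mathsf s+\mathsf m(c),\mathsf t(c)\}$ and

$$
c^*(\alpha,\tau)=\inf\{c\ge8\omega:E(c)<0\},\qquad c^*(\alpha,\infty)=\infty .
$$

On $\mathcal A$ we have $|x|,|x'|\le\sqrt2$, so $D_{c'}-D_c\ge(\sqrt{c'}-\sqrt c)^2$ there for $c'>c\ge8\omega$. Hence $E$ decreases strictly to $-\infty$ on $[8\omega,\infty)$, and $c^*$ is finite when $\tau<\infty$.

**Theorem 4.2 (Sharp threshold for Gaussian oracles).** *Suppose Assumption 2 holds.*

*(a) If $\limsup\Delta^2/h<c^*(\alpha,\tau)$, then $\sup_w\Pi(\mathcal V^0\mid y^{(n)})\to0$ in probability. This includes the case of known $K_0$.*

*(b) Let $\liminf\Delta^2/h\ge c>c^*(\alpha,\tau)$ for a finite $c$. Use either standard prior, with*

$$\beta^{-1}\log\big(\delta\lambda\,\zeta^{-1}e^{p/\sigma^2}\big)\to\kappa .$$

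*Then the interval $(\mathsf m(c),-\mathsf s)$ is nonempty, and the posterior is consistent whenever $\kappa$ lies in it. If $\Delta^2/h\to c$ and $\kappa$ lies outside its closure, then $\Pi(\mathcal V^0\mid y^{(n)})\to0$ in probability.*

**Corollary 4.3.** *Suppose Assumption 2 holds.*

*(i) If $p=o(\log n)$, so that $\tau=\lim\sigma^2$, then*

$$c^*(0,\tau)=\begin{cases}8,&0\le\tau\le1,\\ 2(1+\tau)^2/\tau,&1<\tau<\infty.\end{cases}$$

*(ii) If $\alpha\le2$, then $c^*(\alpha,1)=8$. With either standard prior, the single choice*

$$\sigma=1,\qquad\delta\lambda=(8\pi)^{-p/2}n^{-1/25}$$

*is consistent whenever $\liminf\Delta^2/\log n>8$.*

*(iii) If $p/\log n\to\infty$, then*

$$
c^*(\infty,\tau)=2\times\begin{cases}
2\sqrt2+1-\sqrt3-\tau,&0\le\tau\le1/2,\\
2\sqrt2-\sqrt3+1/(4\tau),&1/2\le\tau\le1/\sqrt2,\\
2\tau+5/(4\tau)-\sqrt3,&1/\sqrt2\le\tau\le\sqrt3/2,\\
\tau+1/(2\tau),&\tau\ge\sqrt3/2.
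\end{cases}
$$

*The minimum is $2(\sqrt{10}-\sqrt3)\approx2.86$, attained by $\sigma^2=\sqrt{5p/(8\log n)}$.*

**Remark 3.** The tuning in (ii) uses neither $K_0$ nor the means. In that range of dimensions, the misspecified forest likelihood loses nothing, to first order, against the cutoff of Ndaoud (2022) and Chen and Yang (2021). Part (iii) improves the requirement $\Delta^2\gg p$ of ZDR to order $\sqrt{p\log n}$. It also shows that no bandwidth sequence or prior weights make the model information-theoretically optimal when $p\gg\log n$.

## 5. Proof techniques

Section 5.1 proves Lemma 3.1. ZDR compare partitions one at a time and then count them, which produces the exponential factors in (1). We instead sum over all partitions before estimating. Section 5.2 proves the resistance bound needed for Theorem 4.2.

### 5.1. Expanding the determinant around the oracle partition

*Proof of Lemma 3.1.* Let $Q=\operatorname{diag}(r_i)$ and $L=L_{[n]}$. The matrix-forest theorem (Chebotarev and Shamis, 1997; Avena and Gaudillière, 2013) states that

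$$
\det(L+tQ)=\sum_{\mathcal V}t^{|\mathcal V|}W(\mathcal V).\tag{8}
$$

It is Kirchhoff's theorem for the graph with an extra vertex joined to each $i$ with weight $tr_i$.

Write $L=L^0+B$, where $L^0$ and $B$ are the Laplacians of the within-cluster and between-cluster edges. Choose an orthonormal eigenbasis $\phi_1,\dots,\phi_n$ of $Q^{-1/2}L^0Q^{-1/2}$, with eigenvalues $\nu_j$ and with each vector supported on one cluster. Order it so that

$$\phi_k=Q^{1/2}\mathbf 1_{V_k^0}\big/\sqrt{r(V_k^0)},\qquad \nu_k=0\qquad(k\le K_0).$$

Then $\nu_j>0$ for $j>K_0$. Put $\psi_j=Q^{-1/2}\phi_j$ and $C_{jl}=\psi_j^\top B\psi_l$. The matrix $C$ is positive semidefinite.

Let $G=\sum_{j>K_0}\nu_j^{-1}\psi_j\psi_j^\top$. Expanding a centered vector in the $\psi_j$ and applying Cauchy–Schwarz shows that $g_i=G_{ii}$. Moreover, $G_{ij}=0$ for $i\not\sim j$, while $B_{ij}=0$ for distinct $i\sim j$. Hence

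$$
\sum_{j>K_0}\frac1{\nu_j}=\operatorname{tr}(QG)=S,\qquad
\sum_{k\le K_0}C_{kk}=M,\qquad
\sum_{j>K_0}\frac{C_{jj}}{\nu_j}=\operatorname{tr}(BG)=T.\tag{9}
$$

Applying (8) to $L^0$ and taking the coefficient of $t^{K_0}$ gives $W(\mathcal V^0)=\det Q\prod_{j>K_0}\nu_j$. Expansion in the principal minors of $C$ gives

$$
\det(L+tQ)=\det Q\sum_{U\subset[n]}\det C_U\prod_{j\notin U}(\nu_j+t).
$$

Divide by $t^{K_0}W(\mathcal V^0)$ and expand the product:

$$
\sum_{\mathcal V}t^{|\mathcal V|-K_0}\frac{W(\mathcal V)}{W(\mathcal V^0)}
=\sum_{U_0,U_1,U_2}t^{|U_2|-|U_0|}\,\frac{\det C_{U_0\cup U_1}}{\prod_{j\in U_1\cup U_2}\nu_j}.
$$

Here $U_0\subset[K_0]$, and $U_1,U_2$ are disjoint subsets of $[n]\setminus[K_0]$. This is an identity of Laurent polynomials, so we may replace each $t^j$ by $\pi_j$. By (2),

$$
\frac1{\Pi(\mathcal V^0\mid y^{(n)})}=\sum_{U_0,U_1,U_2}\pi_{|U_2|-|U_0|}\,\frac{\det C_{U_0\cup U_1}}{\prod_{j\in U_1\cup U_2}\nu_j}.\tag{10}
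$$

Every term is nonnegative. By (9), the terms with

$$(|U_0|,|U_1|,|U_2|)\in\{(0,0,0),(0,0,1),(1,0,0),(1,0,1),(0,1,0)\}$$

sum to $1+\Xi_n$. This is the lower bound.

For the upper bound, apply Hadamard's inequality $\det C_U\le\prod_{j\in U}C_{jj}$ in (10), and drop the requirement that $U_1$ and $U_2$ be disjoint. The $a$th elementary symmetric function of nonnegative numbers with sum $s$ is at most $s^a/a!$. By (9), the sums over $|U_2|=a$, over $|U_0|=b$ and over all $U_1$ are therefore at most $S^a/a!$, $M^b/b!$ and $e^T$, respectively. ∎

### 5.2. Bounding resistances in a Gaussian cluster

In many random geometric graphs, resistances are governed by inverse degrees (von Luxburg, Radl and Hein, 2014). We need a bound of this kind that covers the extreme sample points, all dimensions and arbitrarily small bandwidths. We obtain it by routing one short path through each of many disjoint subsamples.

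**Normalization.** From now on, under Assumption 2, we take

$$
r\equiv1,\qquad f_{ij}=e^{-\beta D_{ij}/2},\qquad D_{ij}=(\|y_i-y_j\|^2-2p)/h .
$$

By (2), the posterior is unchanged if we also multiply $w_K$ by $(\delta\zeta^{-1}e^{p/\sigma^2})^K$. Write $\langle X\rangle=\beta^{-1}\log X$. Unless stated otherwise $\tau<\infty$, so $\beta\to\infty$ and $\langle n^{a+o(1)}\rangle\to\tau a$.

**Levels and alignments.** Let $\xi,\xi'$ be independent standard Gaussian vectors of dimension $d\in\{p-1,p\}$, $d\ge1$. The *level* of $\xi$ is $u=(\|\xi\|^2-p)/h$. The *alignment* $\gamma$ is the cosine of the angle between $\xi$ and $\xi'$, multiplied by $\sqrt{p/\log n}$ if $\alpha=\infty$. The two levels and the alignment are independent. The conditional law of $(u',\gamma)$ given $\xi$ does not depend on $\xi$.

The squared norm has density proportional to $t^{d/2-1}e^{-t/2}$. The cosine has density proportional to $(1-t^2)^{(d-3)/2}$, or is a random sign if $d=1$. Stirling's formula gives large deviation upper bounds at speed $\log n$, with the good rate functions $I$ and $A$. For fixed $\eta>0$, it also gives

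$$
P(|u-u_0|<\eta)\ge n^{-I(u_0)-o(1)},\qquad P(\gamma>\gamma_0-\eta)\ge n^{-A(\gamma_0)-o(1)}.\tag{11}
$$

Let $\xi_i$ be $y_i$ minus its mean, with levels $u_i$ and alignments $\gamma_{ij}$. A union bound shows that w.h.p. all $u_i$ lie in a fixed bounded interval. For $i\sim j$, the distance $D_{ij}$ decreases in $\gamma_{ij}$ at fixed levels, and uniformly on bounded sets

$$
D_{ij}=\rho(u_i,u_j,\gamma_{ij})+o(1).\tag{12}
$$

**Optimal moves.** Call $(u',\gamma)$ a *move* from level $u$. Its *cost* is $\theta=I(u')+A(\gamma)$ and its *length* is $\rho=\rho(u,u',\gamma)$.

For $\alpha<\infty$ and $u\ge-\alpha$, the substitution $a=\gamma\mathsf r(u')$, $v=u'-a^2$ gives

$$\theta=\tfrac12a^2+I(v),\qquad \rho=\{\mathsf r(u)-a\}^2+v-\alpha .$$

Fix $t>0$ and let $b=t/(1+t)$. Then $t\theta+\rho/2$ is minimized at $a=(1-b)\mathsf r(u)$ and $\alpha+v=b\alpha$. This move satisfies

$$
\begin{aligned}
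\theta&=\tfrac12(1-b)^2(\alpha+u)+\tfrac\alpha2(b-1-\log b),\\
\rho&=b^2(\alpha+u)+b\alpha-2\alpha,\\
\alpha+u'&=(1-b)^2(\alpha+u)+b\alpha .
\end{aligned}\tag{13}
$$

For $\alpha=\infty$, the minimizer is $\gamma=-u'=1/t$, with

$$
\theta=3/(4t^2),\qquad\rho=u-3/t.\tag{14}
$$

**Lemma 5.1.** *Let $0<\epsilon<\bar u$. There exist $\bar\theta\in[0,1)$, $\bar\rho\in\mathbb R$, $u_*\le0$ and $\iota>0$ such that:*

1. *$\tau(1-\bar\theta)-\bar\rho/2\ge\varphi(\bar u)-\epsilon$;*
2. *$I(u_*)\le\bar\theta$ and $2u_*\le\bar\rho$;*
3. *from every $u\in[u_*+\epsilon,\bar u]$ there is a move with cost at most $\bar\theta$, length at most $\bar\rho+\epsilon$, and $u'\le u-\iota$.*

*Proof.* Consider the moves (13) or (14) from $\bar u$, indexed by $t>0$. Each has the least length among moves of no greater cost. If $\alpha>0$, their costs fill $(0,\infty)$. If $\alpha=0$, their costs fill $(0,\bar u/2)$, and their lengths tend to the least possible value $0$ as $t\to0$. As $t\to\infty$, their costs tend to zero and their lengths to $\bar u$, the length of a zero-cost move. By continuity, one of them has cost $\bar\theta<1$ and length $\bar\rho$ satisfying claim 1. By (13) or (14), its target level $\bar u'$ is less than $\bar u$.

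For claim 2, take $u_*=0$ if $\alpha=0$. If $\alpha=\infty$, take $u_*=-3/(2t)$, so that $2u_*\le\bar\rho$ and $I(u_*)=9/(16t^2)\le\bar\theta$. Otherwise define $u_*$ by $\alpha+u_*=\alpha b(1+b)/2$. Then (13) gives $2u_*\le\bar\rho$ and

$$
\frac2\alpha\{\bar\theta-I(u_*)\}\ge(1-b)^2+\frac{b(1-b)}2-\log\frac2{1+b}\ge(1-b)\Big(1-\frac b2-\frac1{1+b}\Big)\ge0 .
$$

For claim 3, use the coordinates $(u,u',\chi)$ with $\chi=\gamma\mathsf r(u)\mathsf r(u')$. The length $u+u'-2\chi$ is linear. The cost is jointly convex, because it equals

- $u'/2$ on the convex cone $\{u,u'\ge0,\ \chi^2\le uu'\}$, if $\alpha=0$;
- $\frac{u'}2-\frac\alpha2\log\big[\{\alpha+u'-\chi^2/(\alpha+u)\}/\alpha\big]$, if $0<\alpha<\infty$;
- $u'^2/4+\chi^2/2$, if $\alpha=\infty$.

By claim 2, the point $(u_*+\epsilon,u_*,0)$ has cost at most $\bar\theta$ and length at most $\bar\rho+\epsilon$. The segment joining it to the chosen move from $\bar u$ supplies the required moves, with $\iota=\min(\epsilon,\bar u-\bar u')$. ∎

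**Lemma 5.2.** *Uniformly over distinct $i\sim j$,*

$$\langle R_{ij}\rangle\le-\varphi(\max\{u_i,u_j,0\})+o_P(1).$$

*Proof.* Fix $0<\epsilon<\bar u$ and take the constants of Lemma 5.1. Call a within-cluster edge *short* if $D_{ij}\le\bar\rho+2\epsilon$. Each of the following events for a new independent point of the cluster has probability at least $n^{-\bar\theta-o(1)}$, uniformly over given points with bounded levels.

(A) Given a point of level $u\in[u_*+\epsilon,\bar u]$, the new point has a short edge to it and has level at most $u-\iota/2$.

(B) Given two points of level at most $u_*+\epsilon$, the new point has short edges to both.

For (A), combine claim 3 with (11) and (12). One move serves a neighborhood of starting levels, so compactness gives uniformity.

For (B), require the new level to be within a small $\eta$ of $u_*$, and use claim 2. If $\alpha>0$, both alignments exceed $-\eta$ with probability tending to one, independently of that level. If $\alpha=0$, then $\mathsf r(u_*)=0$, so for small $\eta$ both edges are short whatever the alignments.

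Choose $\theta'\in(\bar\theta,1)$ with $\theta'\le\bar\theta+\epsilon$. In each cluster, fix $N=n^{1-\theta'-o(1)}$ disjoint blocks of $\lceil n^{\theta'}\rceil$ indices. Condition on one or two given points. The probability that a block contains no other point satisfying (A), or (B) as appropriate, is at most $\exp(-n^{\theta'-\bar\theta-o(1)})$. A union bound over $O(n^3)$ choices shows that w.h.p. no such failure occurs.

Now let $i\sim j$ have levels at most $\bar u$, and take a block of their cluster containing neither. Starting from each of $i$ and $j$, apply (A) inside the block until the level is at most $u_*+\epsilon$. Join the two endpoints using (B). This yields a path from $i$ to $j$ with at most $m=2\lceil2(\bar u-u_*)/\iota\rceil+2$ short edges, and with nonempty interior contained in the block.

Paths from different blocks are edge-disjoint. Cauchy–Schwarz along each path gives

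$$
x^\top L_Vx\ge\frac{N-2}{m}\,e^{-\beta(\bar\rho/2+\epsilon)}(x_i-x_j)^2 .
$$

By claim 1, w.h.p. all such pairs satisfy

$$
\langle R_{ij}\rangle\le\bar\rho/2+\epsilon-\tau(1-\theta')+o(1)\le-\varphi(\bar u)+(2+\tau)\epsilon+o(1).
$$

Apply this on a fine finite grid of positive values $\bar u$. The lemma follows because the levels are bounded w.h.p., $\varphi$ is continuous, and $\epsilon$ can be taken arbitrarily small. ∎

## 6. Discussion

Theorem 3.2 reduces consistency of the BSF posterior to three computable quantities, with no assumption on how the data arise. For spherical Gaussian clusters, the resulting threshold is information-theoretically optimal up to dimension $2\log n$, and suboptimal when $p\gg\log n$.

The Gaussian results have narrower scope than the general criterion. They assume a common spherical covariance and cluster sizes $n^{1-o(1)}$, whereas the sufficient condition of ZDR allows general covariances and sizes. They do not describe the critical case $\Delta^2/h\to c^*$. For general $0<\alpha<\infty$, the threshold is given by a finite-dimensional optimization, and we do not claim that $2$ is the largest $\alpha$ for which it can equal $8$. Data-driven bandwidths and misclassification rates below the threshold remain to be studied.

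## S1. Proofs for the concrete examples

### Proof of Theorem 4.1

Cover each support by finitely many open balls of radius $t/8$ centered in it. W.h.p. each ball contains a sample point of that cluster. The intersection graph of the balls is connected, because the support is connected. Hence each cluster is connected by edges of length at most $t/2$, and (4) gives $g_i\le n\zeta^{-1}e^{t^2/(8\sigma^2)}$.

Also $d_i^{\rm out}\le n\zeta e^{-d_0^2/(2\sigma^2)}$. Since $t/2<t<d_0$, each term of $\Xi_n$ is $O(n^4e^{-a/\sigma^2})$ for a fixed $a>0$. This tends to zero, and Theorem 3.2 applies. ∎

### Exponents of $S$, $M$ and $T$

The counting argument below is the first and second moment method familiar from random energy models (Derrida, 1981; Bolthausen and Kistler, 2006).

**Lemma S1.** *Suppose Assumption 2 holds, $\tau<\infty$ and $c\ge8\omega$. Then $\langle S\rangle\to\mathsf s$ in probability. If $\liminf\Delta^2/h\ge c$, then*

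$$\langle M\rangle\le\mathsf m(c)+o_P(1),\qquad\langle T\rangle\le E(c)+o_P(1).$$

*If $\Delta^2/h\to c$, then also*

$$\langle M\rangle\ge\mathsf m(c)-o_P(1),\qquad\langle T\rangle\ge\mathsf t(c)-o_P(1).$$

*Proof.* **Step 1: a first moment bound.** Consider at most $n^{m+o(1)}$ random vectors $z_a$, possibly dependent. Suppose their common law satisfies a large deviation upper bound at speed $\log n$ with good rate function $J$. By a union bound, w.h.p. they all lie in any given neighborhood of $\{J\le m\}$.

Suppose this last statement also holds for a compact set $\mathcal C\subset\{J\le m\}$. Then for continuous $F$,

$$
\Big\langle\sum_ae^{\beta F(z_a)}\Big\rangle\le\max_{\mathcal C}\{\tau(m-J)+F\}+o_P(1).\tag{S1}
$$

To see this, cover $\mathcal C$ by finitely many open balls with centers $z\in\mathcal C$, on whose closures $J\ge J(z)-\epsilon$ and $F\le F(z)+\epsilon$. By Markov's inequality, w.h.p. each ball contains at most $n^{m-J(z)+2\epsilon}$ of the vectors. Summing over the balls proves (S1). The argument is uniform over equicontinuous families of $F$.

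**Step 2: coordinates for pairs in different clusters.** For $i\in V_k^0$ and $j\in V_l^0$ with $k\ne l$, let $e$ be the unit vector along $\mu_l-\mu_k$. Set

$$x=e^\top\xi_i/\sqrt{\log n},\qquad x'=-e^\top\xi_j/\sqrt{\log n}.$$

Let $v,v',\gamma$ be the levels and alignment of the projections of $\xi_i,\xi_j$ on $e^\perp$. If $p=1$, the projections vanish, so $v=v'\to0$, and we set $\gamma=1$.

The five coordinates of $z_{ij}=(x,v,x',v',\gamma)$ are independent, and $z_{ij}$ satisfies the large deviation upper bound with rate $H$. Uniformly on bounded sets,

$$
u_i=\omega x^2+v+o(1),\qquad
D_{ij}=\frac{\{\|\mu_k-\mu_l\|-(x+x')\sqrt{\log n}\}^2}{h}+\rho(v,v',\gamma)+o(1).\tag{S2}
$$

There are at most $nK_0=n^{1+o(1)}$ distinct vectors $(x,v)$, and likewise for $(x',v')$. There are at most $n^2$ vectors $z_{ij}$. By Step 1 and compactness, w.h.p. all $z_{ij}$ lie in any given neighborhood of $\mathcal A$.

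**Step 3: upper bounds.** By (S1), $\langle\sum_ie^{-\beta\varphi(u_i)}\rangle\le\mathsf s+o_P(1)$. Also $\mathsf s\ge\tau-\varphi(0)$. Lemma 5.2 and (4) therefore give, uniformly in $i$,

$$
g_i\le e^{o_P(\beta)}\big\{e^{-\beta\varphi(u_i)}+n^{-1}e^{\beta\mathsf s}\big\}.\tag{S3}
$$

Summing yields $\langle S\rangle\le\mathsf s+o_P(1)$.

Suppose $\liminf\Delta^2/h\ge c$. Since $\omega(x+x')\le\sqrt c$ on $\mathcal A$, (S2) gives $D_{ij}\ge D_c(z_{ij})-o_P(1)$ uniformly over $i\not\sim j$. Now $M=n^{-1+o(1)}\sum_{i\not\sim j}f_{ij}$, so (S1) with $\mathcal C=\mathcal A$ gives

$$
\langle M\rangle\le\mathsf m(c)+o_P(1),\qquad\Big\langle\sum_{i\not\sim j}f_{ij}e^{-\beta\varphi(u_i)}\Big\rangle\le\mathsf t(c)+o_P(1).
$$

Combining these with (S3) and $n^{-1}\sum_id_i^{\rm out}\le M$ proves the upper bound on $T$.

**Step 4: the lower bound on $S$.** Fix $\epsilon>0$. Call $i$ *bad* if $\langle d_i^{\rm in}\rangle>\varphi(u_i)+\epsilon$. Condition on $\xi_i$ and apply (S1) and (12) to the vectors $(u_j,\gamma_{ij})$ with $j\sim i$, $j\ne i$. This gives

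$$P(i\text{ is bad}\mid\xi_i)=o(1),\tag{S4}$$

uniformly for bounded $u_i$. By (4), every point that is not bad satisfies

$$g_i\ge\tfrac14e^{-\beta\{\varphi(u_i)+\epsilon\}}.\tag{S5}$$

By shrinking a maximizer toward zero, choose $u$ with $I(u)<1$ that attains $\mathsf s$ to within $\epsilon$. The number of indices with $|u_i-u|<\eta$ is binomial, with mean at least $n^{1-I(u)-o(1)}\to\infty$. By (S4), only an $o_P(1)$ fraction of them are bad. Sum (S5) over the others and let $\eta,\epsilon\to0$. This gives $\langle S\rangle\ge\mathsf s-o_P(1)$.

**Step 5: the lower bounds on $M$ and $T$.** Suppose $\Delta^2/h\to c$, and let clusters 1 and 2 attain $\Delta$. First let $p\ge2$.

Take a maximizer for $\mathsf m(c)$ or for $\mathsf t(c)$. For $0<t<1$, replacing it by $(tx,t^2v,tx',t^2v',t\gamma)$ multiplies each of $H_1,H_2,H$ by at most $t^2$. We may thus choose $z$ with $H_1,H_2<1$ and $H<2$ that attains the maximum to within $\epsilon$.

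Let $N$ count the pairs $(i,j)\in V_1^0\times V_2^0$ that meet three requirements:

- $(x,v)$ is within $\eta$ of its value at $z$;
- $(x',v')$ is within $\eta$ of its value at $z$;
- the alignment exceeds its value at $z$ minus $\eta$.

By (11) and the normal density, their probabilities $P_1,P_2,P_3$ are at least $n^{-H_1-o(1)}$, $n^{-H_2-o(1)}$ and $n^{-A(\gamma)-o(1)}$. Hence $\mathbb EN\ge n^{2-H-o(1)}$.

By orthogonal invariance, the alignments of distinct pairs are pairwise independent. They are also independent of all the other coordinates. Therefore

$$
\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac1{n_1P_1}+\frac1{n_2P_2}+\frac1{n_1n_2P_1P_2P_3}\to0 .
$$

Whether $i\in V_1^0$ is bad depends only on cluster 1. So by (S4), the expected number of counted pairs with $i$ bad is $o(\mathbb EN)$. Thus w.h.p. at least $\mathbb EN/2$ counted pairs have $i$ not bad.

For small $\eta$, each such pair satisfies $D_{ij}\le D_c(z)+\epsilon$ and $\varphi(u_i)\le\varphi(\omega x^2+v)+\epsilon$. Sum $f_{ij}/n$ over these pairs for $M$. Sum $f_{ij}g_i$ and use (S5) for $T$. Letting $\epsilon\to0$ proves both lower bounds.

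If $p=1$, the same argument applies to points $z$ with $v=v'=0$, and these suffice. Indeed, $\alpha=0$ in this case, and $\varphi(u)=\tau-\tau u/\{2(1+\tau)\}$ on $[0,2]$. This follows from (13) if $\tau>0$, and from the move $u'=u$, $\gamma=1$ if $\tau=0$. Since $\rho\ge0$ and $I(v)=v/2$, setting $v=v'=0$ keeps $z$ in $\mathcal A$ and decreases neither objective. ∎

### Proof of Theorem 4.2

**Part (b).** After the normalization of Section 5.2, both standard priors satisfy $\langle\pi_{\pm1}\rangle\to\pm\kappa$, because $K_0=n^{o(1)}$. Since $c>c^*$, we have $E(c)<0$, and in particular $\mathsf m(c)<-\mathsf s$.

By Lemma S1, the four terms of $\Xi_n$ have exponents at most

$$\kappa+\mathsf s,\qquad \mathsf m(c)-\kappa,\qquad \mathsf s+\mathsf m(c),\qquad E(c).$$

All four are negative when $\kappa\in(\mathsf m(c),-\mathsf s)$. If $\Delta^2/h\to c$ and $\kappa$ lies outside the closed interval, Lemma S1 gives $\pi_1S\to\infty$ or $\pi_{-1}M\to\infty$ in probability. Theorem 3.2 yields both conclusions.

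**Part (a).** Passing to subsequences, assume $\Delta^2/h\to c<c^*$. Let clusters 1 and 2 attain $\Delta$.

*Case 1: $\tau<\infty$ and $c\ge8\omega$.* Strict monotonicity gives $E(c)>0$. By Lemma S1, $SM+T\to\infty$ in probability, and (7) applies.

*Case 2: $\tau=\infty$.* Here $\beta=o(\log n)$. By (12), (S2) and a union bound, w.h.p. all $|D_{ij}|$ with distinct $i,j\in V_1^0\cup V_2^0$ are bounded by a constant. The corresponding $f_{ij}$ are then uniformly $n^{o(1)}$. Hence

$$T\ge\sum_{i\in V_1^0}\frac{d_i^{\rm out}}{4d_i^{\rm in}}\ge n^{1-o(1)},$$

and (7) applies again.

*Case 3: $\alpha<\infty$ and $c<8$.* This is the usual obstruction to exact recovery. We include the argument because our oracle partition is fixed.

Draw a partition from $\Pi(\cdot\mid y^{(n)},K=K_0)$. By (7), it suffices to show that this draw is correct with probability tending to zero. Fix one index in each of clusters 1 and 2, and permute the labels of their other indices uniformly at random. The draw is permutation equivariant, so its success probability is unchanged.

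Distinct labelings now give distinct partitions. The success probability is therefore at most that of the Bayes rule, which is maximum likelihood with known means. That rule fails if swapping two non-fixed indices increases the likelihood. In the coordinates of (S2), this happens when $x+x'>\Delta/\sqrt{\log n}$. The maxima of $x$ over cluster 1 and of $x'$ over cluster 2 both tend to $\sqrt2$ in probability. Since $\sqrt c<2\sqrt2$, such a swap exists w.h.p. ∎

### Proof of Corollary 4.3

**Bounds for $\alpha<\infty$ and $0<\tau<\infty$.** Let $b=\tau/(1+\tau)$. By (13), dropping the cost constraint in the definition of $\varphi$ gives the value

$$
\varphi_0(u)=\tau+\alpha+\tfrac{\tau\alpha}2\log b-\tfrac b2(\alpha+u).
$$

Thus $\varphi=\varphi_0$ on $\{I\le1\}$, provided that

$$
\tfrac12(1-b)^2(\alpha+u)+\tfrac\alpha2(b-1-\log b)\le1\quad\text{whenever }I(u)\le1.\tag{S6}
$$

Direct maximization gives

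$$
\sup_u\{\tfrac t2(\alpha+u)-I(u)\}=-\tfrac\alpha2\log(1-t),\qquad t<1.\tag{S7}
$$

Maximizing over $(x',v',\gamma)$ without constraints gives

$$
\tau(2-H)-\tfrac12D_c\le\tau(1-H_1)+\varphi_0(v)-\tfrac b2(\sqrt c-x)^2 .
$$

Also $I(x^2+v)\le H_1\le1$ on $\mathcal A$. Suppose (S6) holds. Using (S7) with $t=b/\tau$ for $\mathsf s$, and with $t=-b/\tau$ for $\mathsf m$, we obtain

$$
\begin{aligned}
\mathsf s&\le-\alpha-\tau\alpha\log b,\\
\mathsf m(c)&\le\tau+\alpha+\frac{\tau\alpha}2\log\frac\tau{2+\tau}-\frac{\tau c}{2(2+\tau)},\\
\mathsf t(c)&\le\max_{|x|\le\sqrt2}\Big\{\tau\Big(1-\frac{x^2}2\Big)-b\Big(\frac c2-\sqrt c\,x\Big)\Big\}.
\end{aligned}\tag{S8}
$$

The unconstrained maximizer in the last line is $x=\sqrt c/(1+\tau)$, with value $\tau-b^2c/2$. If $\tau\le1$ and $c>8$, this point exceeds $\sqrt2$, and so

$$
\mathsf t(c)\le-b\big(c/2-\sqrt{2c}\big)<0.\tag{S9}
$$

**Part (i).** For $\alpha=0$, condition (S6) holds because $u\le2$. By (S8), $\mathsf s+\mathsf m(c)<0$ when $c>2(2+\tau)$. Together with (S9), this gives $c^*=8$ for $0<\tau\le1$.

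For $\tau=0$, we have $\varphi=0$ on $[0,2]$. Then $E(c)=-(\sqrt c-\sqrt8)^2/2$ for $c\ge8$, so again $c^*=8$.

For $\tau>1$, let $c_0=2(1+\tau)^2/\tau$, which exceeds both $8$ and $2(2+\tau)$. By (S8), $E(c)<0$ for $c>c_0$. The point with $x=\sqrt{2/\tau}$, $x'=bx$ and $v=v'=\gamma=0$ lies in $\mathcal A$ and gives $\mathsf t(c_0)\ge0$. Hence $c^*=c_0$.

**Part (ii).** Here $\tau=1$, $b=1/2$ and $\alpha\le2$. If $I(u)\le1$, then (S7) with $t=2/3$ gives $\alpha+u\le3+3\log3$. The left side of (S6) is therefore at most

$$\tfrac38(1+\log3)+\log2-\tfrac12<0.99 .$$

So (S8) and (S9) apply. For $c>8$ they give $\mathsf t(c)<0$ and

$$
-\mathsf s\ge\alpha-\alpha\log2,\qquad\mathsf m(c)<\alpha-\tfrac\alpha2\log3-\tfrac13 .
$$

The stated tuning has $\kappa=\alpha-\alpha\log2-1/25<-\mathsf s$, and

$$\kappa-\mathsf m(c)>\tfrac13-\tfrac1{25}-\log\tfrac43>0 .$$

Thus $E(c)<0$ for every $c>8$, and Theorem 4.2(b) applies.

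**Part (iii).** Define

$$
\Phi_m(a)=\max_{0\le\theta\le m}\{\tau(m-\theta)+\sqrt{a\theta}\}=
\begin{cases}\sqrt{am},&\tau\le\sqrt{a/(4m)},\\ m\tau+a/(4\tau),&\text{otherwise}.\end{cases}
$$

For $\alpha=\infty$, the costs are quadratic and the lengths are linear. By Cauchy–Schwarz, at cost $\theta$ the largest values of $u/2$, of $\gamma-u'/2$ and of $\gamma-(v+v')/2$ are $\sqrt\theta$, $\sqrt{3\theta}$ and $\sqrt{4\theta}$. The last is attained at $x=x'=0$ and $v=v'=-\gamma$, where $H_1=H_2=\theta/4$. This point lies in $\mathcal A$ for all $\theta\le2$. Therefore

$$
\varphi(u)=\Phi_1(3)-\tfrac u2,\qquad\mathsf s=\Phi_1(1)-\Phi_1(3),
$$

$$
\mathsf m(c)=\Phi_2(4)-\tau-\tfrac c2,\qquad\mathsf t(c)\le\Phi_2(3)-\Phi_1(3)-\tfrac c2 .
$$

Since $\Phi_1(1)\ge\tau$ and $\Phi_2(4)\ge\Phi_2(3)$, we have $\mathsf t(c)\le\mathsf s+\mathsf m(c)$. Hence

$$
c^*(\infty,\tau)=2\{\Phi_2(4)+\Phi_1(1)-\Phi_1(3)-\tau\},
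$$

which is the stated formula. Its first two pieces decrease and its last piece increases. The third is minimized at $\tau=\sqrt{5/8}$, with value $2(\sqrt{10}-\sqrt3)$. ∎
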